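# Stable Quadratic Systems with Prescribed Growth of the P-Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time estimates for identifying systems with fading memory depend on the P-dimension $d(k)$ of the model family on inputs of length $k$. For polynomial state equations, Vidyasagar and Karandikar bound this dimension by $O(k)$, and by $O(\log k)$ in the linear case. In this paper, we determine which growth rates actually occur. For every nondecreasing integer sequence with $0\le D(k)\le k$, we construct a family of single-input single-output systems for which
$$d(k)=D(k)+O(\log(D(k)+2)).$$
The state equations are quadratic, with real coefficients, one unknown parameter, and an order independent of $D$. The input ranges over a full interval, and the state map is a contraction, with any prescribed factor, on an invariant box. Thus, up to constant factors, monotonicity and the linear bound are the only constraints on the growth.

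When the coefficients of such a family are rational, the possible growth exponents are exactly the numbers in $[0,1]$ that are limits of computable rational sequences. Moreover, no algorithm can distinguish bounded growth from linear growth. These results concern the dimension itself, and learning from noise-free binary measurements. They are not lower bounds on the error of least squares.

## 1 Introduction

Statistical learning theory estimates the amount of data needed for identification in terms of the richness of the model family. In the approach of Vidyasagar and Karandikar [15], each model is truncated to the last $k$ inputs, and richness is measured by the P-dimension $d(k)$ of the truncated family. Higher accuracy requires a larger $k$, so the growth of $d(k)$ enters the final estimate. For a fixed family of polynomial state equations, [15, Theorem 3] gives $d(k)=O(k)$ in general and $d(k)=O(\log k)$ for linear equations. To see how far this can be improved, one can ask three questions:

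1. Does a sufficiently strong stability assumption lead to a sublinear bound?
2. If a family has sublinear growth, must the growth be logarithmic or bounded?
3. Can the type of growth be determined from the state equations?

The logarithmic and linear rates are both known to occur. Dasgupta and Sontag [2] obtained the logarithmic rate for linear recursions followed by a threshold. Koiran and Sontag [7] showed that recurrent networks with $w$ weights and a nonlinear polynomial activation have worst-case VC-dimension of order $wk$, with no stability requirement. These are the closest earlier results. Related upper bounds can be found in [6, 8, 12]. Like [15], they count sign patterns of polynomials in the parameters, in the manner of Goldberg and Jerrum [4]. We know of no earlier example of a fixed polynomial family with growth strictly between logarithmic and linear.

The present paper answers all three questions in the negative. For linear families there is a gap: the dimension is either bounded or of order $\log k$. For quadratic families, every unbounded nondecreasing integer sequence $D(k)\le k$ occurs up to a factor $1+o(1)$, even with one unknown parameter and an arbitrarily strong contraction. Examples are $\sqrt k$, $k/\log k$, $\log\log k$, and sequences that jump infinitely often from $\log\log k$ to $k$.

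The main difficulty is the upper bound. It is not hard to make a system behave in a prescribed way on a few chosen inputs. But all other inputs in the interval must be controlled too, and for those the output typically has exponentially large degree in the parameter. Counting degrees then gives only the linear bound. Our systems compute a rapidly oscillating polynomial in the parameter, and add a compensating polynomial with nonnegative coefficients. The compensation vanishes on the chosen inputs. On every input, it makes all coefficients above a prescribed degree nonnegative, so that Descartes' rule of signs applies.

Several ingredients are borrowed. Extracting the digits of a parameter by iterating a polynomial is the idea behind the lower bounds of [7]. Coefficientwise domination is Cauchy's method of majorants. Evaluating polynomials in counters by linear recursions, and thereby encoding Diophantine equations, is standard for rational series [13]. The description of growth exponents by computability is modelled on Meyerovitch's results for subshifts of finite type [11].

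## 2 Growth of the P-Dimension

### 2.1 Preliminaries

Throughout, $\mathbb N=\{0,1,\ldots\}$ and $\lg$ denotes the logarithm to base 2. A *polynomial family* of order $n$ is given by
$$x_{t+1}=\sum_{i=1}^{l}\theta_i\,\phi_i(x_t,u_t),\qquad x_0=0. \tag{2.1}$$
Here $x_t\in\mathbb R^n$, $u_t\in[-1,1]$, $\theta\in\Theta\subseteq\mathbb R^l$, and the $\phi_i$ are polynomial maps with $\phi_i(0,0)=0$. The output $y_t$ is the last coordinate of $x_t$. The family is *linear* if the $\phi_i$ are linear. By a *quadratic family* we always mean the one-parameter case
$$x_{t+1}=\phi_0(x_t,u_t)+\theta\,\phi_1(x_t,u_t),\qquad \theta\in[0,1],\quad \deg\phi_i\le2. \tag{2.2}$$
This is (2.1) with $\Theta=\{1\}\times[0,1]$.

A family is *$\rho$-contracting*, where $0<\rho<1$, if there is a compact box centred at the origin that the state map sends into itself, with Lipschitz constant at most $\rho$ in the maximum norm, for all $u$ and $\theta$. Such a family is uniformly bounded, and discarding all but the last $k$ inputs changes the state by $O(\rho^k)$. These are the boundedness and fading memory properties used in [15].

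Points $\mathbf u^1,\ldots,\mathbf u^d$ are *shattered* by a class $\{F(\theta,\cdot)\}$ if there are thresholds $c_1,\ldots,c_d$ such that the inequalities $F(\theta,\mathbf u^i)>c_i$ take all $2^d$ combinations of truth values as $\theta$ varies. The *P-dimension* is the supremum of such $d$.

### 2.2 Problem Formulation

Regard $x_k$ and $y_k$ as functions of $\theta$ and $\mathbf u=(u_0,\ldots,u_{k-1})$. Three dimensions are of interest.

- $d(k)$ is the P-dimension of $\{y_k(\theta,\cdot)\}$.
- $d_{\rm sgn}(k)$ is defined in the same way, with all thresholds equal to zero. It is the VC-dimension of the family observed through a binary sensor, and $d_{\rm sgn}(k)\le d(k)$.
- $d_{\rm loss}(k)$ is the P-dimension of $\{\|f-x_k(\theta,\cdot)\|_2^2\}$, for a given $f\in\mathbb R^n$. This is exactly the quantity bounded in [15, Theorem 3], when the true system has the constant output $f$.

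Placing a zero in front of an input does not change the final state. Hence all three sequences are nondecreasing. The proof of [15, Theorem 3] uses only the degree of $x_k$ in $\theta$, so its bounds apply to all three.

**Problem:** Determine the possible growth rates of these sequences for a fixed contracting family.

## 3 Constraints on the Growth

In this section, we prove the counting lemma used for our upper bounds, and record the constraints that quadratic and linear families must obey.

**Lemma 1** *Let $D\in\mathbb N$. Suppose that, for every $\mathbf u$, the function $F(\cdot,\mathbf u)$ is a real polynomial whose coefficients of degree greater than $2^D$ are nonnegative. Then the P-dimension of $\{F(\theta,\cdot):\theta\in[0,1]\}$ is at most $D+\lg(D+1)+6$.*

**Proof:** Suppose $d\ge1$ points are shattered. The coefficient sequence of $F(\cdot,\mathbf u^i)-c_i$ has at most $2^D+1$ sign changes. By Descartes' rule, this polynomial either vanishes identically or has at most $2^D+1$ positive roots. So $[0,1]$ splits into at most $2d(2^D+1)+2$ points and intervals, on each of which all $d$ signs are constant. Therefore
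$$2^d\le 6d\,2^D.$$
Since $\lg d\le d/2$ for $d\ge4$, it follows that $d<6(D+1)$. Substituting this on the right side gives $d\le D+\lg(D+1)+\lg36$. ■

**Theorem 1**

*(a) Every quadratic family satisfies $d(k)\le k+\lg(k+1)+6$.*

*(b) For a linear family, either $d(k)$ is bounded or $d(k)\asymp\log k$.*

**Remark:** Part (b) uses the usual duality argument for VC-dimension; compare [2]. It is included to show that degree two is necessary in the later results.

**Proof:** For (a), induction shows that $x_k$ has degree at most $2^k-1$ in $\theta$. Apply Lemma 1 with $D=k$.

For (b), consider the linear span of the impulse responses of the models. If it has finite dimension $m$, then the functions $y_k(\theta,\cdot)$ lie in a vector space of dimension at most $m$. Hence $d(k)\le m$; see [1, Chapter 11].

Otherwise, let $n2^d\le k$, and choose parameters $\theta_S$, indexed by the sets $S\subseteq\{1,\ldots,d\}$, with linearly independent impulse responses. Any linear combination of these is the impulse response of a system of order $n2^d$. By the Cayley–Hamilton theorem, it vanishes if its first $k$ terms do. Thus the linear functionals $y_k(\theta_S,\cdot)$ are independent. For each $i$ there is therefore an input $\mathbf u^i$, which can be scaled into $[-1,1]^k$, such that $y_k(\theta_S,\mathbf u^i)>0$ exactly when $i\in S$. So $d(k)\ge\lfloor\lg(k/n)\rfloor$. The matching upper bound is that of [15]. ■

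## 4 A Realization Result

In this section, it is shown that any growth rate that can be certified by a simple kind of register program is realized by a contracting quadratic family.

A *program* consists of the following data:

- an initial vector $v_0\in\mathbb R^q$;
- finitely many affine maps $L_\sigma:\mathbb R^q\to\mathbb R^q$, $\sigma\in\Sigma$, one of which is the identity;
- a distinguished coordinate $e(v)$ of $v\in\mathbb R^q$;
- a nonnegative polynomial $R(v,s)$ on $\mathbb R^q\times\mathbb R$, of degree at most $p$, where $p\ge2$.

Let $V_k$ be the set of vectors $L_{\sigma_k}\cdots L_{\sigma_1}v_0$. Note that $V_k\subseteq V_{k+1}$. The program *certifies* a function $D:\mathbb N\to\mathbb N$ with $D(k)\le k$ if the following conditions hold for every $k$.

**C1.** If $v\in V_k$, $s\in[-1,1]$ and $R(v,s)<1$, then $e(v)\le2^{D(k)}$.

**C2.** For $1\le j\le D(k)$, there exist $v\in V_k$ and $s\in[-1,1]$ with $R(v,s)=0$ and $e(v)=2^j$.

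For example, start from $(e,j,n)=(1,0,0)$, take $R=n^2$, and allow the identity together with
$$(e,j,n)\mapsto(2e,\,j+1,\,n+j),\qquad (e,j,n)\mapsto(e,\,j,\,n-1).$$
Reaching $e=2^j$ with $n=0$ takes $j(j+1)/2$ nontrivial steps. So this program certifies a function $D(k)\sim\sqrt{2k}$.

**Theorem 2** *Suppose a program certifies $D$, and let $0<\rho<1$. Then there exist a $\rho$-contracting quadratic family, a vector $f$ and a delay $\tau$ such that, for all $k\ge0$,*
$$D(k)-3\le d(k+\tau)\le D(k)+\lg(D(k)+1)+8. \tag{4.1}$$
*The same bounds hold for $d_{\rm sgn}$ and $d_{\rm loss}$. The order and the delay depend only on $q$, $|\Sigma|$ and $p$. If the program and $\rho$ are rational, then the family has rational coefficients and can be computed from them.*

**Proof:** We define some auxiliary signals, realize them by state equations, and then prove the two bounds.

*Step 1: The signals.* Choose $2|\Sigma|+1$ distinct nonzero rational nodes in $[-1,1]$. Label them by a symbol $*$ and by the pairs $(\sigma,\iota)\in\Sigma\times\{0,1\}$. For each label $\nu$, let $\ell_\nu$ be the Lagrange polynomial that equals one at node $\nu$ and vanishes at the other nodes and at $0$. Put $a_\nu=\lambda\ell_\nu^2$, where $\lambda>0$ will be chosen in Step 3. These weights are nonnegative for every input.

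All signals are zero for $t<0$. For $t\ge0$, define a finitely supported measure $w_t$ on $\mathbb R^q$, a number $b_t$ and a polynomial $Z_t$ by
$$
\begin{aligned}
w_t&=a_*(u_t)\,\delta_{v_0}+\sum_{\sigma,\iota}a_{\sigma,\iota}(u_t)\,L_\sigma w_{t-1},\\
b_t&=\langle w_{t-1},1\rangle\sum_\sigma a_{\sigma,1}(u_t),\\
Z_t(\zeta)&=Z_{t-1}(\zeta)^2+b_t\zeta=:\sum_N z_{t,N}\,\zeta^N .
\end{aligned}\tag{4.2}
$$
Here $L_\sigma w$ is the image of $w$ under $L_\sigma$, and $\langle w,\psi\rangle=\int\psi\,dw$. For every input, $w_t$ is nonnegative and supported in $V_t$, and all the $z_{t,N}$ are nonnegative. Now define three polynomials in $\theta$:
$$
\begin{aligned}
A_t&=\sum_{v,N}w_t(v)\,z_{t,N}\operatorname{Im}(1+\mathrm i\theta)^N,\\
B_t&=\sum_{v,N}w_t(v)\,z_{t,N}\,(1+\theta)^N,\\
\Pi_t&=\sum_{v,N}w_t(v)\,z_{t,N}\,\big[(N-e(v))^2+R(v,u_{t+3})\big]\,(1+\theta)^N .
\end{aligned}\tag{4.3}
$$
The output will be a delayed positive multiple of $Y_t:=A_t+\Pi_t$.

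*Step 2: The state equations.* Let $m$ be the maximum of $p$ and the degrees of the $a_\nu$, and put $\tau=m+6$. Define
$$S=Z_t(1+\mathrm i\theta),\qquad M_j=\sum_N z_{t,N}N^j(1+\theta)^N\quad(j=0,1,2),$$
$$\gamma_2=\langle w_t,1\rangle,\qquad \gamma_1=-2\langle w_t,e\rangle,\qquad \gamma_0=\langle w_t,\,e^2+R(\cdot,u_{t+3})\rangle .$$
The state consists of $\tau$ blocks. At time $t+i$, block $i$ holds the following quantities with index $t$.

| Block $i$ | Contents |
|---|---|
| $1,\ldots,m+2$ | $u_t,u_t^2,\ldots,u_t^i$ |
| $m+3$ | $b_t$, and the moments of $w_t$ of degree at most $p$ |
| $m+4$ | $\gamma_0,\gamma_1,\gamma_2,\ \operatorname{Re}S,\operatorname{Im}S,\ M_0,M_1,M_2$ |
| $m+5$ | $A_t,\ B_t,\ \Pi_t$ |
| $m+6$ | $2B_t\Pi_t,\ Y_t$ |

We check that each update has degree at most two.

Block 1 reads the input. Each of the blocks $2,\ldots,m+2$ copies its predecessor and forms one product. Each weight $a_\nu(u_t)$ is then a linear function of block $m+2$. Since $L_\sigma$ is affine, the moments of $L_\sigma w$ of degree at most $p$ are linear in those of $w$. So the update of block $m+3$ has degree at most two.

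When block $m+3$ holds the moments of $w_t$, block $m$ holds the powers of $u_{t+3}$. Hence the $\gamma_j$ have degree at most two in that state. The other variables in block $m+4$ obey
$$
\begin{aligned}
S^+&=S^2+b(1+\mathrm i\theta), & M_1^+&=2M_0M_1+b(1+\theta),\\
M_0^+&=M_0^2+b(1+\theta), & M_2^+&=2M_1^2+2M_0M_2+b(1+\theta),
\end{aligned}\tag{4.4}
$$
where $b$ is read from block $m+3$. The equations on the right come from applying $\zeta\,d/d\zeta$ once and twice to the last line of (4.2). Finally,
$$A_t=\gamma_2\operatorname{Im}S,\qquad B_t=\gamma_2M_0,\qquad \Pi_t=\gamma_0M_0+\gamma_1M_1+\gamma_2M_2,$$
and the last block has degree two in these.

No update has a constant term, and $\theta$ appears explicitly only in (4.4). So this is a family of the form (2.2).

*Step 3: Contraction.* Confine the first $m+2$ blocks and the moments to $[-1,1]$. On this box, the update of block $m+3$ and its derivatives are $O(\lambda)$. In particular, $b$ can be confined to a centred interval of length $O(\lambda)$.

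Confine the five real variables in (4.4) to $[-\sqrt\lambda,\sqrt\lambda]$. Their updates are $O(\lambda)$, and the derivatives with respect to these five variables are $O(\sqrt\lambda)$. All these intervals are therefore invariant for small $\lambda$. The remaining variables are functions of earlier blocks, so invariant intervals for them can be chosen successively.

On the resulting box, the Jacobian is bounded and block lower triangular. Fix $\lambda$ so small that its diagonal blocks have norm at most $\rho/2$. Now rescale block $i$ by $\eta^i$, where $0<\eta<1$. This leaves the diagonal blocks unchanged and multiplies every other nonzero block by at most $\eta$. For small $\eta$, the family is $\rho$-contracting. In the rational case, suitable rational $\lambda$ and $\eta$ can be computed from bounds on the coefficients.

With $\beta=\eta^\tau$, the output is
$$y_{k+\tau}=\beta Y_k .$$
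Let $f$ have its last two coordinates equal to $-1$ and all others equal to zero.

*Step 4: The upper bound.* Call a polynomial *positive* if all its coefficients are nonnegative. Write $P\ll Q$ if each coefficient of $P$ is bounded in modulus by the corresponding coefficient of $Q$. This relation is preserved by sums and products. If $P$ is real and $P\ll Q$, then $P+Q$ is positive.

Fix an arbitrary input and drop the index $k$. Split $A=A'+A''$, where $A'$ contains the terms of (4.3) with $N\le2^{D(k)}$. For $N>2^{D(k)}$ and $v\in V_k$, condition C1 gives either $R(v,u_{k+3})\ge1$ or $N-e(v)\ge1$. So the bracket in (4.3) is at least one for these terms, and it is nonnegative for all terms. Since $\operatorname{Im}(1+\mathrm i\theta)^N\ll(1+\theta)^N$, we obtain
$$A''\ll\Pi,\qquad A\ll B,\qquad A'\ll B. \tag{4.5}$$
Thus $Y-A'$ is positive, while $\deg A'\le2^{D(k)}$. Lemma 1 gives the upper bound for $d$, and hence for $d_{\rm sgn}$.

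For $d_{\rm loss}$, consider the contribution of each block to $\|f-x_{k+\tau}\|_2^2$. The first $m+3$ blocks and the $\gamma_j$ do not depend on $\theta$. Block $m+4$ contributes a positive polynomial, because
$$(\operatorname{Re}S)^2+(\operatorname{Im}S)^2=Z_t(1+\mathrm i\theta)Z_t(1-\mathrm i\theta)\ll M_0^2 .$$
So does block $m+5$, because $A_t^2\ll B_t^2$. The last block contributes
$$(1+\beta Y)^2+(1+2\beta B\Pi)^2=2+2\beta Y+\beta^2(Y^2+4B\Pi)+4(\beta-\beta^2)B\Pi+4\beta^2B^2\Pi^2 .$$
Moreover,
$$Y^2+4B\Pi-(A')^2=\big[A''(A+A')+2B\Pi\big]+\big[2A\Pi+2B\Pi\big]+\Pi^2,$$
which is positive by (4.5). The loss is therefore $2\beta A'+\beta^2(A')^2$ plus a positive polynomial. Lemma 1, with $D(k)+1$ in place of $D$, gives the stated bound.

*Step 5: The lower bound.* Fix $j$ with $3\le j\le\min\{D(k),k-1\}$, and put $N=2^j$. By C2, there are $\sigma_1,\ldots,\sigma_k$ and $s$ such that $v=L_{\sigma_k}\cdots L_{\sigma_1}v_0$ satisfies $R(v,s)=0$ and $e(v)=N$. Define an input $\mathbf u^j$ of length $k+\tau$ as follows.

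- Choose $u_0$ with $\epsilon:=a_*(u_0)>0$. The number $\epsilon$ can be made arbitrarily small.
- For $1\le t\le k$, let $u_t$ be the node $(\sigma_t,1)$ if $t=k-j$, and the node $(\sigma_t,0)$ otherwise.
- Put $u_{k+3}=s$, and set all remaining entries to zero.

Then $w_k=\epsilon\lambda^k\delta_v$ and $Z_k(\zeta)=(\epsilon\lambda^{k-j}\zeta)^N$. Hence $\Pi_k=0$, and
$$y_{k+\tau}(\theta,\mathbf u^j)=\kappa_j\,\epsilon^{N+1}\operatorname{Im}(1+\mathrm i\theta)^N,$$
where $\kappa_j>0$ does not depend on $\epsilon$ or $\theta$.

Write $\theta=\tan(\pi\chi/4)$, where $\chi\in(0,1)$ is not dyadic. The output has the sign of $\sin(2^{j-2}\pi\chi)$. It is thus positive exactly when binary digit number $j-2$ of $\chi$ is zero. The digits can be chosen freely, so the inputs $\mathbf u^j$ are shattered with zero thresholds. There are at least $D(k)-3$ of them. This proves the lower bound for $d_{\rm sgn}$ and $d$.

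For the loss, note that $u_{k+1}=u_{k+2}=0$ gives $w_{k+1}=0$ and $Z_{k+2}=Z_k^4$. So at time $k+\tau$, block $m+5$ vanishes, and the $\theta$-dependent entries of block $m+4$ are $O(\epsilon^{4N})$. Hence
$$\|f-x_{k+\tau}\|_2^2=c(\mathbf u^j)+2\kappa_j\,\epsilon^{N+1}\operatorname{Im}(1+\mathrm i\theta)^N+O(\epsilon^{2N+2}),$$
where $c(\mathbf u^j)$ does not depend on $\theta$. Fix one non-dyadic $\chi$ for each of the finitely many digit patterns. For small $\epsilon$, the corresponding parameters shatter the inputs with thresholds $c(\mathbf u^j)$. ■

## 5 Families with Prescribed Growth

In this section, we show that one program, with only its initial vector varied, certifies every admissible sequence. This gives the main theorem.

**Theorem 3** *There are absolute constants $n$ and $C$ with the following property. Let $D:\mathbb N\to\mathbb N$ be nondecreasing with $D(k)\le k$, and let $0<\rho<1$. Then there is a $\rho$-contracting quadratic family of order $n$, with real coefficients, such that*
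$$D(k)-C\le d(k)\le D(k)+\lg(D(k)+1)+8\qquad\text{for all }k .$$
*The same bounds hold for $d_{\rm sgn}$, and for $d_{\rm loss}$ with a suitable constant vector $f$.*

**Remark:** The choice $D(k)=k$ shows that no contraction factor, however small, allows a sublinear bound in [15, Theorem 3].

**Remark:** Suppose independent input records of length $k$ are drawn from an arbitrary distribution, and we observe without noise whether $y_k>0$. By [3, 5], the optimal distribution-free sample complexity, for small error $\epsilon$ and failure probability $\delta$, is of order $(d_{\rm sgn}(k)+\log(1/\delta))/\epsilon$ once $d_{\rm sgn}(k)\ge2$. So the theorem also prescribes how this sample complexity depends on $k$.

**Proof:** Let $\tau$ be the delay in Theorem 2 for $q=3$, $|\Sigma|=18$ and $p=2$. Put
$$D'(k)=\max\{D(k+\tau)-\tau,\,0\}.$$
Then $D'$ is nondecreasing and $D'(k)\le k$. Encode it by the infinite binary word
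$$\omega=0\,1^{D'(1)-D'(0)}\;0\,1^{D'(2)-D'(1)}\;0\cdots,$$
and let $\xi=\sum_{i\ge1}\omega_i4^{-i}$. A prefix of $\omega$ with at most $k$ zeros has at most $D'(k)$ ones.

The program has registers $(r,e,c)$, starting from $(\xi,1,0)$. Define
$$E_0(r,e,c)=(4r,\,e,\,c+1),\quad E_1(r,e,c)=(4r-1,\,2e,\,c),\quad E_-(r,e,c)=(r,\,e,\,c-1).$$
We think of $E_0$ and $E_1$ as reading the symbols $0$ and $1$. The 18 maps of the program are the compositions $EE'E''$ with $E,E'\in\{I,E_0,E_1\}$ and $E''\in\{I,E_-\}$. Take
$$R=(3r-s)^2+c^2 .$$

As long as the word read is a prefix of $\omega$, the register $r$ encodes the rest of $\omega$ and lies in $[0,1/3]$. The first wrong symbol sends $r$ into $(-\infty,-2/3]\cup[1,\infty)$. This set is invariant under all three maps, and on it $|3r-s|\ge1$ for every $s\in[-1,1]$.

To verify C1, suppose $R<1$ after $k$ steps. Then the word read is a prefix of $\omega$, and $c=0$. Since $E_-$ has been used at most $k$ times, the prefix has at most $k$ zeros. Hence $e\le2^{D'(k)}$.

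To verify C2, let $1\le j\le D'(k)$. The prefix ending at the $j$-th one has at most $k$ zeros and length at most $2k$. Read it in $k$ steps, applying $E_-$ as many times as it has zeros, and take $s=3r$. Then $R=0$ and $e=2^j$.

So the program certifies $D'$. For $k\ge\tau$, Theorem 2 gives the result with $C=\tau+3$. For $k<\tau$, the lower bound is trivial. The upper bound follows from monotonicity, since each dimension is at most $8$ at time $\tau$. ■

**Corollary 1** *Let $D:\mathbb N\to\mathbb N$ be nondecreasing and unbounded.*

*(a) Some polynomial family has $d(k)\asymp D(k)$ as $k\to\infty$ if and only if $D(k)=O(k)$.*

*(b) Some quadratic family has $d(k)\sim D(k)$ if and only if $\limsup D(k)/k\le1$.*

*In both cases the family can be taken to be quadratic and $\rho$-contracting, for any given $\rho$.*

**Proof:** Necessity follows from [15, Theorem 3] and Theorem 1(a). For sufficiency in (a), apply Theorem 3 to $\lfloor D(k)/K\rfloor$, with $K$ a large constant. In (b), apply it to $\min\{D(k),k\}$. ■

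## 6 Families with Rational Coefficients

The proof of Theorem 3 stores an infinite word in a real number. In this section, it is shown that intermediate growth does not depend on this device.

An *exponential polynomial* $P(n_1,\ldots,n_q)$ is an integer polynomial in the $n_i$ and the $2^{n_i}$. Define
$$D_P(k)=\max\{n_1:\ P(n_1,\ldots,n_q)=0,\ \ n_i\in\{0,\ldots,k\}\text{ for all }i\},$$
with $D_P(k)=0$ if there is no such solution.

**Lemma 2** *The function $D_P$ is certified by an integer program, which can be computed from $P$.*

**Proof:** Use $q+2$ pairs of registers $(n_i,e_i)$, each starting at $(0,1)$. A step replaces $(n_i,e_i)$ by $(n_i+1,2e_i)$ for an arbitrary subset of the indices. Then $V_k$ consists of all tuples of pairs $(n_i,2^{n_i})$ with $n_i\le k$. Take
$$e=e_{q+1},\qquad R=P^2+(n_{q+1}+n_{q+2}-n_1)^2,$$
with $e_i$ written in place of $2^{n_i}$ in $P$. On $V_k$, the value of $R$ is an integer. So $R<1$ forces $P=0$ and $n_{q+1}\le n_1\le D_P(k)$, which is C1. For C2, take a solution with $n_1=D_P(k)$, and put $n_{q+1}=j$ and $n_{q+2}=n_1-j$. ■

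A real number is *limit computable* if it is the limit of a computable sequence of rationals. No rate of convergence is required.

**Theorem 4** *Fix a rational $\rho\in(0,1)$. There is a $\rho$-contracting quadratic family with rational coefficients and*
$$\lim_{k\to\infty}\frac{\log(1+d(k))}{\log k}=\alpha$$
*if and only if $\alpha\in[0,1]$ and $\alpha$ is limit computable.*

**Proof:** For a rational family, the statement $d(k)\ge j$ is a first-order sentence about the real field. Such sentences are decidable [14], so $d(k)$ is computable. Together with Theorem 1(a), this proves necessity.

For sufficiency, by Theorem 2 and Lemma 2 it is enough to find $P$ with $D_P(k)=k^{\alpha+o(1)}$. Take an algorithm that prints rationals in $[0,1]$ converging to $\alpha$. Let $\alpha_s$ be the last one printed within $s$ steps, or $0$ if there is none. Put $a(s)=\lfloor s\alpha_s\rfloor$. Then $a(s)\le s$ and $a(s)/s\to\alpha$. The function $a$ is computable in time polynomial in $s$, so it is Kalmár elementary.

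By a theorem of Mazzanti [10], every Kalmár elementary function is a composition of constants, projections, addition, truncated subtraction, multiplication, integer division and $x\mapsto2^x$. The graph of each of these operations is defined by an exponential polynomial equation, with auxiliary unknowns for differences and remainders. Conjunctions are expressed by sums of squares, and disjunctions by products.

Introducing one unknown for each intermediate value, we can therefore express $a=a(s)$ by an exponential polynomial equation. It has a solution whose entries are all at most $E(s)$, where $E$ is a fixed iterate of $x\mapsto2^x$.

Let $P=0$ express the system
$$a=a(s),\qquad m\le E(s+1),\qquad n=2^{ms},\qquad j=2^{ma}, \tag{6.1}$$
with $j$ as its first unknown. Besides the auxiliary unknowns just described, we use unknowns for $ms$, $ma$, the stages of the tower $E(s+1)$, and the difference $E(s+1)-m$.

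For the upper bound, fix $\epsilon>0$, and choose $s_0$ such that $a(s)\le(\alpha+\epsilon)s$ for $s\ge s_0$. A solution with $s\ge s_0$ and $n\le k$ has $j\le k^{\alpha+\epsilon}$. A solution with $s<s_0$ has $j\le2^{s_0E(s_0)}$. Hence $D_P(k)\le k^{\alpha+\epsilon}$ for large $k$.

For the lower bound, let $k$ be large, and let $s$ be the largest integer with $sE(s)\le\lg k$. Put $m=\lfloor\lg k/(s+1)\rfloor$. By maximality of $s$, we have $m<E(s+1)$. Also,
$$E(s+1)\le E(2^s)=2^{E(s)}\le k,\qquad j\le n=2^{ms}\le k .$$
So (6.1) has a solution with these values of $s$ and $m$, and with all unknowns at most $k$. Both $s$ and $m$ tend to infinity with $k$. Therefore $\lg j/\lg k=m\,a(s)/\lg k\to\alpha$. ■

The concluding section of [15] proposes to avoid truncation and to compute the dimension of the family in one step. For a contracting family, the P-dimension on left-infinite inputs equals $\sup_k d(k)$. Indeed, finite inputs can be padded with zeros. Conversely, a shattering involves finitely many parameter values, so its thresholds can be moved to make all inequalities strict, and it then survives a sufficiently long truncation. The next result shows that no algorithm can carry out this computation in general.

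**Theorem 5** *Fix a rational $\rho\in(0,1)$. There is an order $n$ such that no algorithm, given a $\rho$-contracting quadratic family of order $n$ with rational coefficients, can distinguish between the following two cases:*

*(a) $d(k)\le8$ for all $k$;*

*(b) $d(k)\sim k$.*

**Proof:** By the Davis–Putnam–Robinson–Matiyasevich theorem [9], there is an integer polynomial $Q(a,n_2,\ldots,n_q)$ such that the set of $a\in\mathbb N$ for which $Q=0$ is solvable in natural numbers is not recursive. Given $a$, put $P(n_1,\ldots,n_q)=Q(a,n_2,\ldots,n_q)$, and apply Lemma 2 and Theorem 2. The number of unknowns and the degree are bounded independently of $a$, so the order can be kept fixed.

If the equation has no solution, then $D_P\equiv0$, and (a) holds. If it has a solution, then $n_1$ is unconstrained, so $D_P(k)=k$ for all large $k$, and (b) holds. ■

## 7 Conclusions

In this paper, the possible growth rates of the P-dimension of a polynomial family have been determined up to constant factors. For one-parameter quadratic families with unbounded dimension, they have been determined up to asymptotic equivalence. Stability does not improve the linear order of the bound in [15], and there is no gap between that order and the logarithmic order of linear systems. With rational coefficients, every limit computable exponent in $[0,1]$ occurs, and the type of growth is undecidable.

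The shattering used here has very small margins. In fact, the output of a contracting quadratic family is Lipschitz in $\theta$, uniformly in the input and in $k$. The family therefore has uniform $\epsilon$-covers of size $O(1/\epsilon)$, whatever $D$ may be. For squared loss, this suggests that better finite-time estimates should be sought through scale-sensitive measures of richness. For noise-free binary measurements and arbitrary input distributions, the dimension itself governs the sample complexity.

The order of our systems is a large constant, and no attempt has been made to reduce it. It remains open whether intermediate growth can occur with a scalar state, and whether the logarithmic error in Theorem 3 can be removed.
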